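\documentclass[letterpaper]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\DeclareMathOperator{\tr}{\mathsf{Tr}}
\newcommand{\Hop}{\mathcal{H}_\tau}
\newcommand{\Dop}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cmp}{\mathsf{Compare}}
\newcommand{\goleft}{\mathsf{left}}
\newcommand{\goright}{\mathsf{right}}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\numberwithin{equation}{section}

\title{Generalized Singular Value Thresholding\\ without the Singular Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal operator of a convex increasing function $f$ of the nuclear norm is soft thresholding at a level that depends on the input. Zhou and Ma find this level by a binary search through the singular values. We ask what the search costs when there is no SVD, and only matrix products, linear combinations and traces are available. For every $f$ we give a deterministic algorithm that reaches relative spectral error $\eps$ in dimension $n$ with $O(\log(1/\eps)+(\log\log n)^2)$ products. The first term is needed even when the threshold is known, and bisection around a thresholding routine costs its square. We also show that the dependence on $n$ can be removed if and only if $f$ is affine. For every other $f$, the optimal number of products at a small fixed error is $\Theta(\log\log n)$.
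\end{abstract}

\section{Problem, Notation and Background}

Splitting methods for low-rank estimation, such as proximal gradient descent and ADMM \citep{parikh}, often spend most of an iteration on one proximal operator. When the penalty is a convex increasing function $f$ of the nuclear norm, this operator is
\begin{equation}\label{prox}
\Hop(Y)=\arg\min_X\Big\{\tau f(\|X\|_*)+\frac12\|X-Y\|_F^2\Big\},\qquad Y\in\mathbf{R}^{n_1\times n_2},\quad \tau>0.
\end{equation}
The choices $f(s)=s$, $s^2$ and $e^s$ come from matrix completion \citep{ccs}, dropout \citep{cavazza} and tensor completion \citep{zhang}. The indicator of an interval $[0,s_0]$ gives the projection onto a nuclear norm ball. We allow any $f:[0,\infty)\to\mathbf{R}\cup\{\infty\}$ that is convex, non-decreasing, lower semicontinuous and finite near $0$.

Write $Y=U\,\mathrm{diag}(\sigma_i)V^*$ for the singular value decomposition (SVD). For $t\ge0$ put
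\[
\Dop_t(Y)=U\,\mathrm{diag}\big((\sigma_i-t)_+\big)V^*,\qquad \phi(t)=\|\Dop_t(Y)\|_*=\sum_i(\sigma_i-t)_+ .
\]

\begin{lem}[\citealp{ccs}]\label{svt}
For $t\ge0$, the unique minimizer of $t\|X\|_*+\frac12\|X-Y\|_F^2$ is $\Dop_t(Y)$.
\end{lem}

\citet{zhouma} showed, for a general class of differentiable $f$, that $\Hop(Y)=\Dop_{t^*}(Y)$ for a threshold $t^*$ that depends on $Y$. They locate $t^*$ by a binary search through the sorted singular values. Related proximal operators and projections are also computed from the SVD \citep{grussler,cederberg}, after which the search costs almost nothing.

For a \emph{given} threshold, however, the SVD can be avoided \citep{caiosher}. Newton--Schulz iterations \citep{higham} approximate $\Dop_t(Y)$ to error $\eps$ with $O(\log(1/\eps))$ matrix products, and at modest accuracy tuned iterations of this kind are much faster than factorizations on GPUs \citep{amsel,kang,becker}. These methods never see the singular values, so the binary search has no list to work on. Our question is: \emph{how many more matrix products are needed because the threshold is unknown?}

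To make this precise, let $n=n_1+n_2$ and
\[
A=\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix}.
\]
The eigenvalues $\lambda_1,\dots,\lambda_n$ of $A$ are the numbers $\pm\sigma_i$ together with zeros. For $t\ge0$ we have $\tr(A-tI)_+=\phi(t)$, and the upper right block of $2(A-tI)_+$ is $\Dop_t(Y)$.

\begin{defn}
A \emph{product algorithm} is given $f$, $\tau$, $\eps\in(0,1)$, the dimensions, and a positive number $\Lambda\ge\|Y\|_2$. It starts from the matrices $I$ and $A$. An \emph{operation} forms a product or a linear combination of two available matrices, or reads the trace of one. Scalar computations on the given data and on the traces are free. The output is the upper right block $X$ of an available matrix, and it must satisfy $\|X-\Hop(Y)\|_2\le\eps\Lambda$.
\end{defn}

Our upper bound counts all operations, while our lower bounds count only products. Put
\[
L=\lceil\log_2(3/\eps)\rceil,\qquad \ell=\lceil\log_2\log_2(4n)\rceil .
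\]
The standard way to handle an unknown level is to wrap a root finder around a routine for a known level. \citet{sra} does this for projections onto norm balls, and \citet{sobczyk} do it with the matrix sign function to locate a spectral gap. For \eqref{prox}, bisection makes about $L$ calls and so uses on the order of $L^2$ products. We know of no earlier bound for product algorithms that is linear in $L$. The closest attempts to avoid the outer loop are the purification methods of \citet{palser} and \citet{niklasson}, which use traces to steer a polynomial iteration. They look for a projector of prescribed rank, and the logarithmic cost reported by \citet{niklasson} rests on experiments and a linearized analysis.

We show that
\[
O\big(L+\ell\min\{L,\ell\}\big)
\]
operations suffice for every $f$ (Theorem~\ref{upper}). For square matrices and every non-affine $f$, we show that $\Omega(\min\{L,\log n\}+\ell)$ products are necessary once $\eps$ is small enough (Theorem~\ref{lower}). So the unknown threshold always has a cost that grows with $n$, but this cost is additive and is $O((\log\log n)^2)$. The bounds count matrix operations in exact arithmetic. We do not analyze rounding errors, and we do not claim fewer scalar operations than an SVD.

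\section{Main Results}

Extend $f$ by $f(s)=f(0)$ for $s<0$. Let $g$ be its left derivative, with $g=\infty$ wherever $f=\infty$. Then $g$ is non-decreasing and left-continuous, it vanishes on $(-\infty,0]$, and $\partial f(s)=[g(s),g(s+)]\cap\mathbf{R}$ \citep[Section~24]{rockafellar}. Our algorithm uses $f$ only by evaluating $g$. We begin with the characterization of \citet{zhouma}, in the form and generality that we need.

\begin{lem}\label{threshold}
If $t\ge0$ and $t/\tau\in\partial f(\phi(t))$, then $\Hop(Y)=\Dop_t(Y)$. This holds for
\[
t^*=\sup\{t\ge0:\tau g(\phi(t))\ge t\}\in[0,\|Y\|_2].
\]
Moreover, with $s^*=\phi(t^*)$,
\begin{equation}\label{sides}
\tau g(s)\le t^*\ \text{ for } s\le s^*,\qquad \tau g(s)\ge t^*\ \text{ for } s>s^*.
\end{equation}
\end{lem}

\begin{proof}
If $t/\tau\in\partial f(\phi(t))$, then $\tau f(\|X\|_*)\ge\tau f(\phi(t))+t(\|X\|_*-\phi(t))$ for all $X$, with equality at $X=\Dop_t(Y)$. Adding $\frac12\|X-Y\|_F^2$ and using Lemma~\ref{svt} gives the first claim.

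The set defining $t^*$ is an interval that contains $0$ and no point above $\|Y\|_2$. For $t>t^*$ we have $\tau g(\phi(t))<t$. Letting $t\downarrow t^*$ and using left-continuity gives $\tau g(s^*)\le t^*$. Now let $s>s^*$. If $t^*>0$, then every $t$ slightly below $t^*$ has $\phi(t)<s$, and so $\tau g(s)\ge t$. Hence $\tau g(s)\ge t^*$, which is also true if $t^*=0$. This proves \eqref{sides}, and \eqref{sides} says that $t^*/\tau\in\partial f(s^*)$.
\end{proof}

Replacing $Y$ by $Y/\Lambda$ and $f$ by $f(\Lambda\,\cdot)/\Lambda^2$, we assume that $\Lambda=1$ until the end of the proof of Theorem~\ref{upper}. Every available matrix is a polynomial in $A$. We regard it as a function of the eigenvalue $\lambda$, and read identities and inequalities at each eigenvalue.

The first task is to avoid restarting the iteration when the trial threshold moves. We store $(A-tI)/\rho$ as the ratio of two bounded matrices, a representation familiar from inverse-free spectral division \citep{bai}. Shifting and rescaling then act linearly on the pair.

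\begin{defn}
Let $t\in\mathbf{R}$, $\rho>0$ and $u=(\lambda-t)/\rho$. A \emph{frame} at $(t,\rho)$ is a pair $(B,W)$ of polynomials in $A$ such that
\[
W>0,\qquad B=uW,\qquad 0\le 1-B^2-W^2\le\frac{1}{2(1+u^2)} .
\]
A \emph{filter} of order $p\ge1$ at $(t,\rho)$ is a polynomial $F$ in $A$ such that
\[
0\le F\le1,\qquad |F-\mathbf{1}_{u>0}|\le\tfrac12\min\{1,|u|^{-p}\}.
\]
\end{defn}

\begin{lem}\label{frames}
A frame at $(0,1)$ can be computed in $O(1)$ operations. From a frame at $(t,\rho)$ one can compute:
\begin{enumerate}
\item[(a)] a frame at $(x,2^{-k}\rho)$ in $O(k)$ operations, for any $|x-t|\le\rho$ and any integer $k\ge1$;
\item[(b)] a filter of order $p$ at $(t,\rho)$ in $O(1+\log p)$ operations;
\item[(c)] for any integer $m\ge1$, in $O(m)$ operations, a matrix $Z$ with $\frac14\le Z\le\frac34$ and $|Z-z(u)|\le4^{-m}$, where
\[
z(u)=\frac12+\frac{u}{4\sqrt{1+u^2}} .
\]
\end{enumerate}
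\end{lem}

\begin{proof}
Call $e=1-B^2-W^2$ the defect of a pair. A Newton--Schulz step multiplies both $B$ and $W$ by $1+e/2$. It preserves their ratio and replaces $e$ by $\psi(e)=e^2(3+e)/4$. For $-\frac54\le e\le\frac{17}{18}$ we have $1+e/2>0$ and $0\le\psi(e)\le\min\{e^2,\frac{17}{18}\}$. Suppose that a pair satisfies
\begin{equation}\label{rough}
W>0,\qquad B=uW,\qquad -\frac54\le e\le\frac{17}{18},\qquad e^2\le\frac{81}{1+u^2}.
\end{equation}
After one step its defect $e_1$ lies between $0$ and $\min\{\frac{17}{18},\frac{81}{1+u^2}\}$. After seven more steps the defect is at most
\[
e_1^{128}\le\Big(\frac{17}{18}\Big)^{127}\frac{81}{1+u^2}\le\frac1{2(1+u^2)},
\]
so the pair has become a frame. The pair $(A,I)$ satisfies \eqref{rough} at $(0,1)$, which proves the first claim.

For (a) it is enough to treat $k=1$. Let $\beta=(x-t)/\rho\in[-1,1]$, and put
\[
(B',W')=(B-\beta W,\;W/2),\qquad u'=2(u-\beta).
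\]
Then $W'>0$ and $B'=u'W'$. The squared singular values of the linear map $(B,W)\mapsto(B',W')$ have sum at most $\frac94$ and product $\frac14$, so they lie in $[\frac19,\frac94]$. Since $\frac12\le B^2+W^2\le1$, the new defect $e'$ lies in $[-\frac54,\frac{17}{18}]$. Applying the same map to the vector $(u,1)$ gives $1+u'^2\le9(1+u^2)$. Finally, $e'=e+W^2(2\beta u+\frac34-\beta^2)$ and $W^2\le1/(1+u^2)$, so
\[
|e'|\le\frac{2|u|+5/4}{1+u^2}\le\frac{3}{\sqrt{1+u^2}}\le\frac9{\sqrt{1+u'^2}} .
\]
Thus $(B',W')$ satisfies \eqref{rough} at $(x,\rho/2)$.

For (b), note that $B$ has the sign of $u$, and that
\[
0\le1-B^2=W^2+e\le\min\Big\{1,\frac{3}{2(1+u^2)}\Big\}\le\min\{1,|u|^{-1}\}.
\]
Start from $S=B$ and repeat $S\leftarrow S(3I-S^2)/2$ a total of $\lceil\log_2p\rceil$ times. Each step preserves the sign of $S$ and replaces $1-S^2$ by $\psi(1-S^2)\in[0,(1-S^2)^2]$. At the end $0\le1-|S|\le\min\{1,|u|^{-p}\}$, and we take $F=(I+S)/2$.

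For (c), apply $m$ further Newton--Schulz steps to the frame. The defect becomes $e\le2^{-2^m}\le4^{-m}$. Since $B=\sqrt{1-e}\,u/\sqrt{1+u^2}$, we may take $Z=I/2+B/4$.
\end{proof}

Next we decide on which side of a trial point the threshold lies. Let
\[
J=\#\{i:\lambda_i\ge t^*\}\ge1 .
\]
Unless $t^*$ is an eigenvalue, $J$ is the rank of $\Hop(Y)$, which is the index that \citet{zhouma} search for. It is not known to our algorithm. These $J$ eigenvalues carry the signal in a comparison, and the danger is that a much larger number of smaller eigenvalues leak through the filter. We therefore keep a weight $P$ that suppresses eigenvalues already known to be too small. For an integer $q\ge2$, call a polynomial $P$ in $A$ a \emph{$q$-weight} if
\begin{equation}\label{weight}
0\le P\le1,\qquad P(\lambda_i)\ge1-2^{-L-q}\ \text{ whenever }\lambda_i\ge t^*,\qquad \tr P\le2^qJ .
\end{equation}
For example, $I$ is a $q$-weight when $q\ge\log_2n$.

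\begin{lem}\label{compare}
Suppose that we have a $q$-weight $P$ and a frame at $(y,r)$ with $r\ge2^{5-L-q}$. Let $|x-y|\le r$ and $x\ge-3$. There is a test $\cmp(x,r)$ that uses $O(\log q)$ operations and one evaluation of $g$, and returns $\goleft$ or $\goright$, such that
\[
\goleft\ \Longrightarrow\ t^*<x+r/4,\qquad\qquad \goright\ \Longrightarrow\ t^*>x-r/4 .
\]
\end{lem}

\begin{proof}
Put $\mu=r/16$ and $u=(\lambda-x)/\mu$. Use Lemma~\ref{frames} to compute a filter $F$ of order $q$ at $(x,\mu)$, and let
\[
\hat s=\tr\big[PF\,(A-(x-2\mu)I)\big]=\sum_iP(\lambda_i)F(\lambda_i)(\lambda_i-x+2\mu).
\]
Return $\goright$ if $\tau g(\hat s)>x$, and $\goleft$ otherwise.

Suppose first that $t^*\le x-4\mu$. Since $0\le PF\le1$, we have $\hat s\le\sum_i(\lambda_i-t^*)_+=s^*$. By \eqref{sides}, $\tau g(\hat s)\le t^*<x$, so the answer is $\goleft$.

Suppose now that $t^*\ge x+4\mu$. An eigenvalue $\lambda\ge t^*$ has $u\ge4$, and so $F\cdot(u+2)\ge(1-\frac1{2u})(u+2)\ge u$. Since $\lambda-x\le4$ and $2^{-L-q}\le\mu/2$, its term in $\hat s$ is at least
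\[
(1-2^{-L-q})(\lambda-x)\ge\lambda-x-2\mu\ge\lambda-t^*+2\mu .
\]
A term can be negative only if $u<-2$. Its absolute value is then at most $\frac12\mu|u|^{1-q}P\le\mu2^{-q}P$. Summing, and using \eqref{weight},
\[
\hat s\ge s^*+2\mu J-\mu2^{-q}\tr P\ge s^*+\mu J>s^*.
\]
By \eqref{sides}, $\tau g(\hat s)\ge t^*>x$, so the answer is $\goright$.
\end{proof}

\begin{rem}
Lemmas~\ref{frames} and~\ref{compare} with $P=I$ already allow a bisection that tolerates wrong answers near $t^*$, like the one in \citet{lintong}. It costs $O(\ell)$ operations per bit. To do better, we guess about $\log_2q$ bits at a time at constant cost per bit, and check the guess with two comparisons. We choose the guess so that a failed check lets us reduce $q$ by a constant factor. The next two lemmas construct it.
\end{rem}

The guess is a point above which roughly a fraction $2^{-q/2}$ of the weight remains. To find it we need spectral windows whose tails are exponentially small in $q$, and building each one from scratch would cost about $\log q$ products. Bernstein polynomials avoid this cost, because a product of two of them is a narrower one centered in between.

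\begin{lem}\label{windows}
Let $Z$ and $P$ be available matrices with $\frac14\le Z\le\frac34$ and $P\ge0$. Let $\nu$ be the measure that puts mass $P(\lambda_i)$ at $Z(\lambda_i)$ for each $i$, and let $T=\tr P$. For positive integers $q$ and $m$, one can find in $O(m+\log q)$ operations a number $a\in[0,1-4^{-m}]$ such that
\[
\nu([a,1])\ge2^{-q/2}\,T,\qquad \nu\big((a+4^{-m},1]\big)\le26\,m\,2^{-3q/8}\,T .
\]
\end{lem}

\begin{proof}
Let $x\in[0,1]$, and let $M$ be a positive integer such that $Mx$ is an integer. Define the polynomial
\[
G_{x,M}(\xi)=\frac{\xi^{Mx}(1-\xi)^{M(1-x)}}{x^{Mx}(1-x)^{M(1-x)}}=\exp\big(-M\,\mathrm{KL}(x\|\xi)\big),
\]
where $0^0=1$ and $\mathrm{KL}$ is the relative entropy of two Bernoulli distributions. The standard bounds $2(\xi-x)^2\le\mathrm{KL}(x\|\xi)\le(\xi-x)^2/(\xi(1-\xi))$ give
\begin{equation}\label{gauss}
2^{-8M(\xi-x)^2}\le G_{x,M}(\xi)\le2^{-2M(\xi-x)^2}\qquad\text{for }\tfrac14\le\xi\le\tfrac34 .
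\end{equation}

We proceed in stages. After $k$ stages we hold an interval $[a,b]\subseteq[0,1]$ of length $4^{-k}$ and the matrices $G_{a,M}(Z)$ and $G_{b,M}(Z)$, where $M=16^kq$. We maintain
\begin{equation}\label{stage}
\nu([a,1])\ge2^{-q/2}\,T,\qquad\nu((b,1])\le26\,k\,2^{-3q/8}\,T .
\end{equation}
For $k=0$ take $[a,b]=[0,1]$. The two matrices are $(I-Z)^q$ and $Z^q$, and they are computed by repeated squaring.

To carry out the next stage, put $h=(b-a)/16$ and $x_j=a+jh$ for $0\le j\le16$. The polynomial $G_j=G_{x_j,16M}$ is a known scalar multiple of $G_{a,M}^{16-j}\,G_{b,M}^{j}$. Hence all the matrices $G_j(Z)$, and all the numbers $\tr[PG_j(Z)]=\int G_j\,d\nu$, cost $O(1)$ operations. Since $16Mh^2=q/16$, the bounds \eqref{gauss} show that on the support of $\nu$
\[
0\le G_j\le1,\qquad G_j\le2^{-q/2}\ \text{ if }|\xi-x_j|>2h,\qquad G_j\ge2^{-q/8}\ \text{ if }|\xi-x_j|\le h/2 .
\]
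Call $j$ heavy if $\int G_j\,d\nu\ge2\cdot2^{-q/2}T$, and light otherwise. Then
\begin{align*}
j\text{ heavy}&\ \Longrightarrow\ \nu([x_j-2h,x_j+2h])\ge2^{-q/2}\,T,\\
j\text{ light}&\ \Longrightarrow\ \nu([x_j-h/2,x_j+h/2])\le2\cdot2^{-3q/8}\,T .
\end{align*}
Let $j$ be the largest heavy index, or $0$ if there is none. Put $i=\min\{\max\{j-2,0\},12\}$. The new interval is $[x_i,x_{i+4}]$, and its two matrices have already been computed.

The first inequality in \eqref{stage} is inherited if $i=0$. If $i>0$, it holds because $j$ is heavy and $i\le j-2$. For the second inequality, the interval $(x_{i+4},b]$ is empty if $i=12$. If $i<12$, then $i+4>j$, so the indices $i+4,\dots,16$ are all light. There are at most $13$ of them, which gives $\nu((x_{i+4},b])\le26\cdot2^{-3q/8}T$. We stop after $m$ stages.
\end{proof}

\begin{lem}\label{guess}
Suppose that we have a $q$-weight $P$ with $q>128$, and a frame at $(t,\rho)$ with $|t-t^*|\le\rho$. Let $m=\lceil\log_2q\rceil$ and $r=2^{-m}\rho$. In $O(m)$ operations one can find $y\in[t-\rho,t+\rho]$ such that:
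\begin{enumerate}
\item[(a)] if $t^*<y-r/8$, then $\tr P\le2^{q/2}J$;
\item[(b)] if $t^*>y+r/8$, then $\sum_{\lambda_i\ge y+r/8}P(\lambda_i)\le\frac12\,2^{-q/4}\tr P$.
\end{enumerate}
\end{lem}

\begin{proof}
Compute $Z$ by Lemma~\ref{frames}(c), and then $a$ by Lemma~\ref{windows}. Let $u_0$ minimize $|z(u)-a|$ over $[-1,1]$, and put $y=t+\rho u_0$. Also put $u^*=(t^*-t)/\rho\in[-1,1]$ and $\delta=2^{-m}/8$. The function $z$ is increasing on $\mathbf{R}$, and $z'\ge\frac1{12}$ on $[-1,1]$. Since $m\ge8$, it grows by more than $2\cdot4^{-m}$ across any subinterval of $[-1,1]$ of length $\delta$.

In case (a) we have $-1\le u^*<u_0-\delta$. As $u_0>-1$, its definition gives $z(u_0)\le a$, and hence $z(u^*)<a-2\cdot4^{-m}$. An eigenvalue with $Z\ge a$ has $z(u)\ge a-4^{-m}>z(u^*)$, so it exceeds $t^*$. Since $P\le1$, it follows that $J\ge\nu([a,1])\ge2^{-q/2}\tr P$.

In case (b) we have $u_0+\delta<u^*\le1$. Now $z(u_0)\ge a$, and hence $z(u_0+\delta)>a+2\cdot4^{-m}$. Every eigenvalue $\lambda_i\ge y+r/8$ therefore has $Z>a+4^{-m}$. The total weight of these eigenvalues is at most $26\,m\,2^{-3q/8}\tr P$. This is enough, because $52m\le2^{q/8}$ for $q>128$.
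\end{proof}

Algorithm~\ref{alg} puts these pieces together. It always keeps a frame at its current $(t,\rho)$, which it updates by Lemma~\ref{frames}(a).

\begin{algorithm}[tb]
\caption{Threshold Search by Products and Traces}
\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $A$ with $\|A\|_2\le1$, $\tau$, $g$, $L$
\STATE Initialize $t=0$, $\rho=1$, $P=I$, $q=\max\{128,\lceil\log_2n\rceil\}$
\WHILE{$\rho>2^{-L}$}
  \IF{$q\le128$ or $L\le\ell$}
    \STATE \textbf{if} $\cmp(t-\rho/4,\rho)=\goleft$ \textbf{then} $t\leftarrow t-\rho/2$
    \STATE \textbf{else if} $\cmp(t+\rho/4,\rho)=\goright$ \textbf{then} $t\leftarrow t+\rho/2$
    \STATE $\rho\leftarrow\rho/2$ \hfill(bisection)
  \ELSE
    \STATE Compute $y$ and $r$ by Lemma~\ref{guess}, and a frame at $(y,r)$
    \IF{$\cmp(y-3r/4,r)=\goleft$}
      \STATE $q\leftarrow\lceil3q/4\rceil$ \hfill(guess too high)
    \ELSIF{$\cmp(y+3r/4,r)=\goright$}
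      \STATE Compute a filter $F$ of order $L+q$ at $(y+r/4,\,r/16)$
      \STATE $P\leftarrow PF$, \ $q\leftarrow\lceil3q/4\rceil$ \hfill(guess too low)
    \ELSE
      \STATE $(t,\rho)\leftarrow(y,r)$ \hfill(guess accepted)
    \ENDIF
  \ENDIF
\ENDWHILE
\STATE {\bfseries Output:} $t$, $\rho$ and the frame at $(t,\rho)$
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{search}
Algorithm~\ref{alg} stops with $|t-t^*|\le\rho\le2^{-L}$. It uses $O(L+\ell\min\{L,\ell\})$ operations and $O(L)$ evaluations of $g$.
\end{lem}

\begin{proof}
We claim that at the start of every pass through the loop, $|t-t^*|\le\rho\le1$ and $P$ is a $q$-weight. This is true initially. Assume it at the start of some pass.

We first check that Lemma~\ref{compare} applies. We always have $q\ge97$, and so $q\ge\lceil\log_2q\rceil+5$. Since $\rho>2^{-L}$, every radius passed to $\cmp$ is at least $2^{5-L-q}$. Every trial point lies within $3\rho$ of $t^*\ge0$, so it is at least $-3$. There are now four cases.

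\emph{Bisection.} If the first comparison returns $\goleft$, then $t^*\in[t-\rho,t)$. If the second returns $\goright$, then $t^*\in(t,t+\rho]$. If neither happens, then $|t^*-t|<\rho/2$. In each case the new $t$ is within $\rho/2$ of $t^*$.

\emph{Guess accepted.} The two answers give $y-r<t^*<y+r$.

\emph{Guess too high.} Here $t^*<y-r/2$, so $\tr P\le2^{q/2}J$ by Lemma~\ref{guess}(a). The middle condition in \eqref{weight} only becomes weaker when $q$ decreases. Hence $P$ is a $\lceil3q/4\rceil$-weight.

\emph{Guess too low.} Here $t^*>y+r/2$. The new filter is at most $\frac12 2^{-L-q}$ at eigenvalues below $y+r/8$. By Lemma~\ref{guess}(b),
\[
\tr(PF)\le\tfrac12\big(2^{-q/4}+2^{-L-q}\big)\tr P\le2^{-q/4}\tr P\le2^{3q/4}J .
\]
At eigenvalues $\lambda_i\ge t^*$, both $P$ and $F$ are at least $1-2^{-L-q}$, so $PF\ge1-2^{-L-(q-1)}$. Since $\lceil3q/4\rceil\le q-1$, the matrix $PF$ is a $\lceil3q/4\rceil$-weight. This proves the claim.

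We now count operations. Throughout, $\log q=O(\ell)$. If $L\le\ell$, there are $L$ bisection passes, and each costs $O(\ell)$.

Suppose that $L>\ell$. There are at most $L$ bisection passes, and each costs $O(1)$ because $q\le128$. An accepted guess costs $O(m)$ and divides $\rho$ by $2^m$, where $m=\lceil\log_2q\rceil=O(\ell)$. So the accepted guesses cost $O(L+\ell)$ in total. A rejected guess multiplies $q$ by at most $\frac45$, so there are $O(\ell)$ of them. Each costs $O(\ell+\log L)$, including the filter. Together they cost $O(\ell^2+\ell\log L)=O(\ell^2+L)$.

In both cases there are $O(L)$ passes, and each evaluates $g$ at most twice.
\end{proof}

The last frame of the search also yields the thresholded matrix, which gives our first main result.

\begin{thm}\label{upper}
Let $f:[0,\infty)\to\mathbf{R}\cup\{\infty\}$ be convex, non-decreasing, lower semicontinuous and finite near $0$. There is a deterministic product algorithm that, for every $Y$, $\tau$, $\eps$ and $\Lambda\ge\|Y\|_2$, returns $X$ with $\|X-\Hop(Y)\|_2\le\eps\Lambda$. It uses $O(L)$ evaluations of $g$ and
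\[
O\big(L+\ell\min\{L,\ell\}\big)
\]
operations, where $L=\lceil\log_2(3/\eps)\rceil$ and $\ell=\lceil\log_2\log_2(4n)\rceil$. The implied constants are absolute, and no gap between singular values is assumed. If $f$ is affine, then $O(L)$ operations suffice.
\end{thm}

\begin{proof}
Run Algorithm~\ref{alg}, and let $F$ be a filter of order $1$ at the final $(t,\rho)$. At every eigenvalue,
\[
\big|F\cdot(\lambda-t)-(\lambda-t^*)_+\big|\le\rho|u|\,|F-\mathbf{1}_{u>0}|+|t-t^*|\le\tfrac32\rho .
\]
Let $X$ be the upper right block of the product $2F\cdot(A-tI)$. Then $\|X-\Dop_{t^*}(Y)\|_2\le3\rho\le\eps$, and $\Dop_{t^*}(Y)=\Hop(Y)$ by Lemma~\ref{threshold}.

If $f$ is affine with slope $\gamma$, then $\Hop(Y)=\Dop_t(Y)$ for the known value $t=\min\{\tau\gamma,1\}$. Lemma~\ref{frames}(a) gives a frame at $(t,2^{-L})$ in $O(L)$ operations, and we finish in the same way.
\end{proof}

\begin{rem}
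The bound $\Lambda$ need not be supplied. If $p\ge\max\{2,\log_2n\}$ is a power of two, then $(\tr A^p)^{1/p}$ lies between $\|Y\|_2$ and $2\|Y\|_2$, and the least such $p$ costs $O(\ell)$ products. If $\Lambda$ is supplied and $\Hop(Y)$ is known to have rank at least $j$, then $I$ is a $q$-weight for $q\ge\log_2(n/j)$, so $n$ can be replaced by $n/j$ in the theorem.
\end{rem}

Our second main result shows that both $L$ and $\ell$ must appear. Part (a) is a classical degree argument, which passes from a grid to an interval as in \citet{ehlich}. Part (b) uses two spectra with equal moments, a device also used in lower bounds for spectrum estimation \citep{kong}.

\begin{thm}\label{lower}
Let $f$ be as in Theorem~\ref{upper}, and let $n_1=n_2=d\ge2$.
\begin{enumerate}
\item[(a)] If $f$ is not constant and $\eps\le\frac1{16}$, there is an input $(Y,\tau,\Lambda)$ on which every product algorithm uses at least $\frac14\log_2\min\{d,1/\eps\}-2$ products. This remains true if the algorithm is told the threshold.
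\item[(b)] If $f$ is not affine on $[0,\infty)$, there are positive constants $\tau$, $\Lambda$, $\eps_0$ and $C$, depending only on $f$, with the following property. For $\eps\le\eps_0$, every product algorithm uses at least $\log_2\log_2d-C$ products on some $Y$ with $\|Y\|_2=\Lambda$.
\end{enumerate}
\end{thm}

\begin{proof}
After $k$ products, every available matrix is a polynomial in $A$ of degree at most $2^k$. If $Y=\mathrm{diag}(\sigma_i)$, then the trace of $\pi(A)$ is $\sum_i(\pi(\sigma_i)+\pi(-\sigma_i))$. The upper right block of $\pi(A)$ is obtained by applying the odd part of $\pi$ to each $\sigma_i$.

(a) Let $K=\min\{d,\lfloor1/(8\eps)\rfloor\}\ge2$. Let $Y$ be diagonal with entries $\Lambda i/K$ for $1\le i\le K$, followed by zeros. Since $f$ is not constant, there are $s_0>0$ and $\gamma>0$ with $\gamma\in\partial f(s_0)$. Choose $\Lambda$ so that $\phi(\Lambda/K)=s_0$, and put $\tau=\Lambda/(K\gamma)$. By Lemma~\ref{threshold}, $\Hop(Y)=\Dop_{\Lambda/K}(Y)$.

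After rescaling by $\Lambda$, a correct output obtained with $k$ products gives an odd polynomial $\pi$ of degree at most $D=2^k$ such that
\[
\Big|\pi\Big(\frac iK\Big)-\frac{i-1}K\Big|\le\frac1{8K}\qquad(1\le i\le K).
\]
In particular $|\pi(i/K)|\le1$ for all integers $|i|\le K$. Suppose that $D^2\le K$. Markov's inequality $\|\pi'\|_\infty\le D^2\|\pi\|_\infty$ on $[-1,1]$ gives $\|\pi\|_\infty\le1+\frac{D^2}{2K}\|\pi\|_\infty$. Hence $\|\pi\|_\infty\le2$ and $\|\pi''\|_\infty\le2D^4$. It follows that
\[
\frac5{8K}\le\pi(2/K)-2\pi(1/K)+\pi(0)\le\frac{2D^4}{K^2}.
\]
Thus $D^4\ge K/4$, which also holds if $D^2>K$. Since $K\ge\frac1{16}\min\{d,1/\eps\}$, the bound follows.

(b) Since $f$ is not affine, there are $0<s_1<s_2$ and a real number $\gamma$ with $g(s_1)<\gamma<g(s_2)$. Choose $R\ge3$ so that $g(s_1)<(1-2/R)\gamma$, and put
\[
\Lambda=s_1,\qquad\tau=\frac\Lambda\gamma,\qquad K=\Big\lceil\frac{Rs_2}{s_1}\Big\rceil,\qquad\eps_0=\frac1{3R}.
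\]
Let $D$ be the largest integer with $1+27^DK\le d$. By taking $C$ large we may assume that $D\ge1$.

For every polynomial $\pi$ of degree at most $D$, Newton's forward difference formula gives
\begin{equation}\label{newton}
\pi(3D)=\sum_{k=0}^D\binom{3D}{k}\sum_{i=0}^k(-1)^{k-i}\binom ki\pi(i)=\sum_{i=0}^Dc_i\,\pi(i).
\end{equation}
The $c_i$ are integers that do not depend on $\pi$. They satisfy $\sum_ic_i=1$ and $\sum_i|c_i|\le\sum_k\binom{3D}k2^k\le27^D$.

We define two diagonal matrices, both with first entry $\Lambda$. The remaining entries of $Y_0$ are $K(c_i)_+$ copies of $i\Lambda/(3D)$ for each $0\le i\le D$. The remaining entries of $Y_1$ are $K$ copies of $\Lambda$, and $K(-c_i)_+$ copies of $i\Lambda/(3D)$ for each $0\le i\le D$. The two lists have the same length, which is at most $d$, and we pad them with zeros. By \eqref{newton}, every polynomial of degree at most $D$ has the same sum over the two lists.

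The thresholds of the two matrices are nevertheless far apart. Let $t_0=(1-2/R)\Lambda\ge\Lambda/3$ and $t_1=(1-1/R)\Lambda$. In $Y_0$ only the first entry exceeds $t_0$. So $\phi(t_0)\le s_1$ and $\tau g(\phi(t_0))<t_0$, which gives $t^*\le t_0$. For $Y_1$ we have $\phi(t_1)\ge K\Lambda/R\ge s_2$. So $\tau g(\phi(t_1))>\Lambda>t_1$, which gives $t^*\ge t_1$. The first entries of $\Hop(Y_0)$ and $\Hop(Y_1)$ therefore differ by at least $\Lambda/R=3\eps_0\Lambda$.

Suppose that an algorithm uses at most $\log_2D$ products on $Y_0$. By induction on its operations, it reads the same traces and forms the same polynomials on $Y_1$. Its two outputs then have the same first entry, so one of them is incorrect. Finally, $\log_2D\ge\log_2\log_2d-C$ for a constant $C$ that depends only on $K$.
\end{proof}

\begin{rem}
Fix a non-affine $f$ and consider square matrices. The two theorems determine the optimal number of products in two ranges. It is $\Theta(\log\log n)$ for each fixed $\eps\le\eps_0$. It is $\Theta(\log(1/\eps))$, as for a known threshold, whenever
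\[
(\log\log n)^2\le\log(1/\eps)\le O(\log n).
\]
Some upper limit on $\log(1/\eps)$ is needed here, since $O(n)$ products determine the spectrum and then give $\Hop(Y)$ exactly by interpolation. Between the two ranges our bounds differ by a factor of at most $O(\log\log n)$. We do not know whether $O(L+\ell)$ products always suffice.
\end{rem}

\end{document}
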